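\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}

\allowdisplaybreaks

\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmq}{Remark}

\DeclareMathOperator*{\argmin}{Argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DC}{\mathcal{DC}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Generalized Dantzig constraints for structured sparsity:\\
near-minimaxity under every semi-norm loss\\ for well-conditioned designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the regression model $Y\sim\mathcal{N}(X\beta^{*},\sigma^{2}I_{n})$, where
$\beta^{*}$ belongs to a set $\Theta\subset\R^{p}$ and the error is measured by an arbitrary
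semi-norm. The set $\Theta$ need not be convex. We ask that it be solid, that is, stable when
coordinates are shrunk or change sign, and that its elements have at most $k$ nonzero
coordinates. Every family of admissible supports gives such a set. We assume that the singular
values of the submatrices of $X$ with at most $k^{2}$ columns lie in $[1/\kappa,1]$; in the
Gaussian sequence model this leaves no restriction on the solid set. We prove that there is a
convex confidence region of Dantzig type whose points in $\Theta$ are all minimax up to a factor
of order $\kappa^{2}\log^{3}p$, at any fixed confidence level. Up to the same factor, the minimax
risk is the smallest Gaussian mean of a convex function that dominates the loss on
$\Theta-\Theta$. For ordinary sparsity and $k\geq 64\kappa^{2}$, minimizing the $\ell_{1}$ norm
over such a region is nearly minimax at all sparsity levels up to $k$ at once. The order $k^{2}$
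in the general result is sharp: with any smaller power of $k$, all these regions can lose a power
of $p$. The results are statistical and come with no efficient algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two choices define a high dimensional regression problem. One is the structure assumed on the
parameter: few nonzero coordinates, a few groups, a subtree, a submatrix, a connected part of a
graph. The other is the quantity of interest: the whole vector, the responses at new design
points, a total effect, a family of contrasts. Optimal rates are usually worked out for one pair
of choices at a time.

We work with the model
\begin{equation}\label{model}
Y=X\beta^{*}+\sigma\xi,\qquad \xi\sim\mathcal{N}(0,I_{n}),
\end{equation}
where the $n\times p$ matrix $X$ and the noise level $\sigma>0$ are known. We write
$\|\beta\|_{0}$ for the number of nonzero coordinates of $\beta$ and
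$\Sigma_{k}=\{\beta:\|\beta\|_{0}\leq k\}$. Given a set $\Theta\subset\R^{p}$ and a semi-norm $N$
on $\R^{p}$, the minimax risk is
$$
\Risk(\Theta)=\inf_{\hat\beta}\ \sup_{\beta^{*}\in\Theta}
\big(\E\,N(\hat\beta-\beta^{*})^{2}\big)^{1/2},
$$
where the infimum runs over all estimators.

Alquier and Hebiri \cite{AH} describe the LASSO \cite{Tib} and the Dantzig Selector \cite{CT} as
projections of $0$ on the confidence region
$\DC(s)=\{\beta:\|X'(Y-X\beta)\|_{\infty}\leq s\}$. They propose to reach other kinds of sparsity
and other objectives by the same principle, and prove upper bounds when both are given by
functions of $X'X$. This raises a general question: is a point of a well chosen convex confidence
region always as good as the best estimator? What is known depends on the objective.\\

\noindent{\bf Goal 1} - {\it Euclidean and coordinatewise losses:} For $\ell_{q}$ balls, the
minimax rates of prediction and of estimation in $\ell_{r}$ norms are known under restricted
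eigenvalue conditions \cite{BRT,YZ,RWY}. In the sequence model with Euclidean loss, local entropy
gives the minimax rate over convex sets \cite{Ney} and star-shaped sets \cite{PN}. When both
$\Theta$ and the unit ball of $N$ are solid, the analysis of thresholding in \cite{DJKP} reduces
the problem to recovery under a noise bounded in $\ell_{\infty}$, and yields near-minimax rates
over Besov and Triebel bodies. These arguments depend on the form of the loss.\\

\noindent{\bf Goal 2} - {\it Linear functionals:} If $\Theta$ is convex, a modulus of continuity
gives the minimax risk up to a constant \cite{Don}. For a union of $M$ convex sets, the modulus
gives it up to a factor $\sqrt{\log M}$ \cite{CL}. This is $\sqrt{k\log p}$ for a family of
supports of size $k$, so the modulus does not determine the rate. Sharp results exist for
particular functionals on $\Sigma_{k}$ \cite{CCT,CG}. The related testing problem is known to
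depend on the combinatorics of the family of supports \cite{ABDL}.\\

\noindent{\bf Goal 3} - {\it General semi-norms:} The polyhedral estimates of Juditsky and
Nemirovski \cite{JN} replace the columns of $X$ in $\DC(s)$ by contrasts designed for the problem.
They are proved to be minimax up to logarithmic factors when $\Theta$ and the dual ball of $N$ are
convex sets of a special form, called spectratopes. The construction is extended to sparse signals
in \cite{JN26}. We know of no matching lower bound for a general loss over a sparse class, even
for $X=I_{p}$ and $\Theta=\Sigma_{k}$.\\

In this paper we treat the three goals together, for all solid sets $\Theta$ and up to logarithmic
factors, under an assumption on the restricted singular values of $X$. The difficulty lies in the
lower bound. Over a nonconvex set, nonlinear statistics might reveal the support of $\beta^{*}$
although no linear contrast does. We show that solidity prevents them from being useful.

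Section~\ref{sec:geom} introduces the confidence regions and the quantity that governs their size.
Section~\ref{sec:main} contains the results: the minimax inequalities for solid sets, a convex
program for ordinary sparsity, an example showing that the order $k^{2}$ in our assumption cannot
be lowered, and an application to inverse problems. The proofs are in Section~\ref{sec:proofs}.

\section{Some geometry of confidence regions}\label{sec:geom}

\begin{definit}
A system of contrasts is a sequence $H=(h_{j})_{j\geq1}$ in the Euclidean unit ball of $\R^{n}$.
For $\varepsilon\in(0,1)$ we put
$$
\DC_{H}(\varepsilon)=\Big\{\beta\in\R^{p}:\ |\ps{h_{j}}{Y-X\beta}|\leq
\sigma\sqrt{2\log(2j^{2}/\varepsilon)}\ \text{ for all } j\Big\}.
$$
\end{definit}

\begin{lm}\label{lem:cover}
For any $H$ and $\varepsilon$, $\mathbb{P}(\beta^{*}\in\DC_{H}(\varepsilon))\geq1-\varepsilon$.
\end{lm}

These closed convex sets are the regions of \cite{JN}, with a threshold that grows along the
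sequence. The contrasts have to depend on the loss. Take $X=I_{p}$, $\Theta=\R^{p}$ and
$N(\beta)=|\sum_{j}\beta_{j}|$. The Dantzig Selector on $\DC(s)$ can then have an error of order
$ps$, whereas the single contrast $(1,\dots,1)/\sqrt{p}$ gives $\sigma\sqrt{p}$.

In what follows, absolute values, products, ratios and inequalities between vectors are taken
coordinate by coordinate, with $0/0=0$.

\begin{definit}
A nonempty set $\Theta\subset\R^{p}$ is solid if $\beta\in\Theta$ and $|\beta'|\leq|\beta|$ imply
$\beta'\in\Theta$.
\end{definit}

Here are some examples:
\begin{enumerate}
\item the set $\Sigma_{k}$, and more generally the vectors supported in some member of a given
family of subsets of $\{1,\dots,p\}$, such as unions of groups, subtrees or submatrices;
\item weighted $\ell_{q}$ balls, weak $\ell_{q}$ balls and Besov bodies, for all $q>0$;
\item unions, intersections and sums of solid sets.
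\end{enumerate}

The error of an estimator with values in $\Theta\cap\DC_{H}(\varepsilon)$ is an element of
$\Theta-\Theta$ whose image by $X$ looks like noise to every contrast. The next quantity measures
how large such an element can be for the best choice of $H$.

\begin{definit}
For $A\subset\R^{p}$ we put
$$
\W(A)=\inf\Big\{\E\,\varphi(\sigma\xi):\ \varphi:\R^{n}\to[0,\infty)\text{ convex},\
\varphi(X\beta)\geq N(\beta)\text{ for all }\beta\in A\Big\}.
$$
\end{definit}

Note that $\W(A)$ is the value of an infinite dimensional linear program, whether or not $A$ is
convex.

\section{Generalized Dantzig constraints for solid sets}\label{sec:main}

\subsection{Definitions}

We write $\Lambda=\log(8p)$. The letters $c$ and $C$ denote positive universal constants, which
may change from line to line.\\

\noindent{\bf Assumption $B(k,\kappa)$}, for an integer $k\geq2$ and $\kappa\geq1$: for every
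$u\in\R^{p}$ with $\|u\|_{0}\leq k^{2}$,
$$
\kappa^{-1}\|u\|_{2}\leq\|Xu\|_{2}\leq\|u\|_{2}.
$$

The constant $1$ on the right is a normalization. In the sequence model $X=I_{p}$, the assumption
holds with $\kappa=1$ for every $k$, and $\Sigma_{k}=\R^{p}$ as soon as $k\geq p$. It also allows
$p\gg n$: a suitably scaled Gaussian matrix satisfies it with $\kappa=2$, with high probability,
when $n\geq Ck^{2}\log p$. It is stronger than the conditions of \cite{BRT,AH}, and
Theorem~\ref{thm:sharp} below explains why.

\subsection{Minimax inequalities}

\begin{thm}\label{thm:main}
Assume $B(k,\kappa)$. Let $\Theta\subset\Sigma_{k}$ be solid and let $N$ be any semi-norm. Then
\begin{equation}\label{eq:main}
c\,\Risk(\Theta)\ \leq\ \W(\Theta-\Theta)\ \leq\ C\kappa^{2}\Lambda^{3}\,\Risk(\Theta).
\end{equation}
Moreover, there is a system of contrasts $H$, depending only on $(X,\sigma,\Theta,N)$, with the
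following property. For every $\varepsilon\in(0,1)$ and $\beta^{*}\in\Theta$, on the event
$\{\beta^{*}\in\DC_{H}(\varepsilon)\}$, which has probability at least $1-\varepsilon$, every
$\hat\beta\in\Theta\cap\DC_{H}(\varepsilon)$ satisfies
$$
N(\hat\beta-\beta^{*})\leq C\kappa^{2}\Lambda^{3}\sqrt{\log(2/\varepsilon)}\ \Risk(\Theta).
$$
\end{thm}

If $\Theta$ is a sublevel set of some measure of complexity, the bound applies to any minimizer of
this complexity over $\DC_{H}(\varepsilon)$, that is, to a projection of $0$ in the sense of
\cite{AH}. For ordinary sparsity one may use the $\ell_{1}$ norm, so that the estimator is a
Dantzig Selector with additional linear constraints.

\begin{thm}\label{thm:l1}
Assume $B(k,\kappa)$ with $k\geq64\kappa^{2}$, and let $N$ be any semi-norm. There is a system of
contrasts $H$ with the following property. Let $\varepsilon\in(0,1)$,
$s=\sigma\sqrt{2\log(p/\varepsilon)}$ and
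$$
\hat\beta\in\argmin_{\beta\in\DC(s)\cap\DC_{H}(\varepsilon)}\|\beta\|_{1}.
$$
For every integer $r\leq k$ and every $\beta^{*}\in\Sigma_{r}$, with probability at least
$1-2\varepsilon$,
$$
N(\hat\beta-\beta^{*})\leq C\kappa^{4}\Lambda^{3}\sqrt{\log(2p/\varepsilon)}\ \Risk(\Sigma_{r}).
$$
\end{thm}

\begin{rmq}
The system $H$ is obtained by a duality argument. We do not claim that it can be computed
efficiently, that few contrasts are enough, or that the power of $\Lambda$ is optimal.
\end{rmq}

\begin{rmq}
Both error bounds are deterministic once $\beta^{*}$ lies in the region. They therefore hold, with
a doubled probability of failure, for any noise such that
$\E e^{\ps{h}{\xi}}\leq e^{\|h\|_{2}^{2}/2}$ for all $h$, with $\Risk$ still the Gaussian minimax
risk. In the setting of Theorem~\ref{thm:main}, Gaussian noise is thus least favorable among
sub-Gaussian noises, up to the stated factors.
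\end{rmq}

For the usual losses, a condition on submatrices with $Ck$ columns is enough. For general losses
it is not, and no power of $k$ smaller than $2$ would do in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:sharp}
Let $a\geq3$ be an integer, $q$ a prime number, $k=q^{a}$ and $\sigma=1$. There are a design with
$n=p\leq k^{2}$, a solid set $\Theta\subset\Sigma_{k}$ and a semi-norm $N$ such that
$$
2^{-1/2}\|u\|_{2}\leq\|Xu\|_{2}\leq\|u\|_{2}\quad\text{whenever}\quad
\|u\|_{0}\leq\tfrac12k^{2-3/a},
$$
and yet $\W(\Theta-\Theta)\geq c\,k^{1/(4a)}\,\Risk(\Theta)$. Moreover, for every $H$ and every
$\varepsilon\leq1/4$, there is $\beta^{*}\in\Theta$ with
$N(\beta^{*})\geq c\,k^{1/(4a)}\,\Risk(\Theta)$ such that $0\in\DC_{H}(\varepsilon)$ with
probability at least $1/2$.
\end{thm}

The design in this example is invertible. Replacing $\Theta$ by $X\Theta$ shows that, even in the
sequence model, ``solid'' cannot be weakened to ``symmetric and star-shaped'' in
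Theorem~\ref{thm:main}.

\subsection{Application to inverse problems}

Suppose, as in \cite{AH}, that the structure bears on $F\beta^{*}$ for a known matrix $F$, which we
take invertible. Theorem~\ref{thm:main} then applies to the design $XF^{-1}$ and the loss
$N(F^{-1}\cdot)$. The image of a solid set by a diagonal matrix is solid, so it is enough that
$XF^{-1}$ satisfy Assumption $B(k,\kappa)$ after some rescaling of its columns.

In particular, suppose that the normalized columns of $XF^{-1}$ form a matrix with condition number
$\kappa$. This holds with $\kappa=1$ in the singular basis of an injective $X$, and with bounded
$\kappa$ for a wavelet-vaguelette decomposition \cite{DonWVD}. Then \eqref{eq:main} holds for every
solid set of coefficients and every semi-norm, however ill-posed the problem is. The loss may be
one of the quadratic forms of \cite{AH}, the error $\|Z(\hat\beta-\beta^{*})\|_{2}$ on any new
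design $Z$, or the uniform norm of the reconstructed signal.

\section{Proofs}\label{sec:proofs}

Dividing $Y$ and $\beta^{*}$ by $\sigma$, we assume $\sigma=1$. The plan is as follows. By duality,
$\W$ is bounded by the largest mean loss of a prior whose image by $X$ is sub-Gaussian. Such a
prior may be easy to distinguish from pure noise. However, a sub-Gaussian prior that stays in one
orthant can only be detected through its mean (Lemmas~\ref{lem:tensor} and~\ref{lem:mix}). Solidity
allows us to reduce the general case to this one, in a logarithmic number of steps.

Several tools are borrowed. The $\chi^{2}$ computation for Gaussian mixtures is Ingster's
\cite{IS}. Repeated resampling from a posterior is inspired by the proof of the spread lemma in
\cite{MNSZ}. Lemma~\ref{lem:split} is a form of the optimality conditions of rate-distortion theory
\cite{Ber}, and is close in spirit to the decompositions of measures in \cite{Eld,EM}.

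\subsection{Proof of Lemma~\ref{lem:cover} and standard facts}

For $\|h\|_{2}\leq1$ we have $\mathbb{P}(|\ps{h}{\xi}|>t)\leq e^{-t^{2}/2}$, and
$\sum_{j}\varepsilon/(2j^{2})\leq\varepsilon$. \qed\\

A \emph{label} is a random variable with finitely many values, and $I$ denotes mutual information.
A random vector $\theta$ is \emph{$v$-sub-Gaussian} if
$\E e^{\ps{h}{\theta-\E\theta}}\leq e^{v\|h\|_{2}^{2}/2}$ for all $h$. We use the following facts,
for which we refer to \cite{BLM}.
\begin{enumerate}
\item[(a)] A vector $\theta$ with law $P$ is $v$-sub-Gaussian if and only if
$\|\E_{Q}\theta-\E_{P}\theta\|_{2}^{2}\leq2v\,\KL(Q\|P)$ for all laws $Q$. In that case, for every
label $U$,
\begin{equation}\label{eq:info}
\E\big\|\E[\theta|U]-\E\theta\big\|_{2}^{2}\leq2v\,I(\theta;U).
\end{equation}
\item[(b)] If $\theta$ is $v$-sub-Gaussian, so is $\E[\theta|U]$. If $\E[\theta|U]$ is
$v$-sub-Gaussian and $\theta$ is $t$-sub-Gaussian given $U$, then $\theta$ is $(v+t)$-sub-Gaussian.
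\item[(c)] The maximum of $M$ centered $v$-sub-Gaussian real variables has $L^{q}$ norm at most
$C\sqrt{v(q+\log M)}$.
\end{enumerate}
For a system of contrasts $H$, put $\|z\|_{H}=\sup_{j}|\ps{h_{j}}{z}|/\sqrt{\log(j+1)}$. A union
bound gives $\E\|Z\|_{H}^{2}\leq Cv$ for every centered $v$-sub-Gaussian vector $Z$.

Next, put $\nu(u)=\|u\|_{2}+\|u\|_{1}/k$. As in \cite{CT}, sort the coordinates of $u$ by
decreasing size and cut them into blocks of $k^{2}$. The Euclidean norms of all blocks but the
first add up to at most $\|u\|_{1}/k$. Hence Assumption $B(k,\kappa)$ gives, for all $u\in\R^{p}$,
\begin{equation}\label{eq:lower}
\|u\|_{2}\leq\kappa\|Xu\|_{2}+2\kappa\|u\|_{1}/k.
\end{equation}
Let $x_{1},\dots,x_{4p}$ be the columns of the block diagonal matrix
$\tilde X=\mathrm{diag}(X,X,X,X)$. Any $k^{2}$ of them form a matrix of norm at most $1$, and this
norm is unchanged by tensoring with an identity. The same blocks therefore give, for any vectors
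$z_{j}$ of a Euclidean space,
\begin{equation}\label{eq:upper}
\Big\|\sum_{j}x_{j}\otimes z_{j}\Big\|_{2}\leq\nu\big((\|z_{j}\|_{2})_{j}\big).
\end{equation}

\subsection{Contrasts and priors}

In the next two lemmas, $A\subset\R^{p}$ is nonempty and satisfies $tA\subset A$ for $|t|\leq1$.

\begin{lm}\label{lem:contrasts}
Let $\varphi$ be admissible in the definition of $\W(A)$. There is a system of contrasts $H$ such
that $N(\beta)\leq C\,\E\varphi(\xi)\,\max(1,\|X\beta\|_{H})$ for all $\beta\in A$.
\end{lm}

\begin{proof}
Replacing $\varphi$ by its even part, we may assume that it is even. The closed symmetric convex
set $K=\{\varphi\leq2\E\varphi(\xi)\}$ has Gaussian measure at least $1/2$. By Borell's lemma its
gauge satisfies $\E\|\xi\|_{K}\leq C$. A theorem of Talagrand \cite{Tal87}, see also
\cite[Section 2.11]{Tal21}, states that any bounded symmetric set $B\subset\R^{n}$ lies in the
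closed convex hull of $0$ and a sequence $(t_{j})$ with
$$
\|t_{j}\|_{2}\sqrt{\log(j+1)}\leq C\,\E\sup_{t\in B}\ps{t}{\xi}.
$$
Applied to the polar of $K$, it gives $H$ such that $\|\cdot\|_{K}\leq C\|\cdot\|_{H}$. For
$\beta\in A$ and $t=\max(1,C\|X\beta\|_{H})$ we have $\beta/t\in A$ and $X\beta/t\in K$. Thus
$N(\beta)\leq2t\,\E\varphi(\xi)$.
\end{proof}

\begin{lm}\label{lem:dual}
Suppose that $\E N(\beta)\leq M$ for every finitely valued random vector $\beta\in A$, defined
jointly with $\xi$, such that $\E[\xi|\beta]=X\beta$. Then some $\varphi$ admissible in the
definition of $\W(A)$ satisfies $\E\varphi(\xi)\leq M$.
\end{lm}

\begin{proof}
Let $A'=\{\beta_{1},\dots,\beta_{m}\}$ be a finite symmetric subset of $A$ containing $0$. For
$z_{1},\dots,z_{m}\in\R^{n}$, the convex function
$\varphi(y)=\max_{i}\{N(\beta_{i})+\ps{z_{i}}{y-X\beta_{i}}\}$ satisfies
$\varphi(X\beta_{i})\geq N(\beta_{i})$, and
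$$
\E\varphi(\xi)=\max_{\pi}\sum_{i}\E\big[\pi_{i}(\xi)\big(N(\beta_{i})
+\ps{z_{i}}{\xi-X\beta_{i}}\big)\big].
$$
Here $\pi$ runs over the measurable maps from $\R^{n}$ to the simplex, which form a weakly compact
convex subset of the Gaussian $L^{2}$ space. By the minimax theorem, we may exchange the infimum
over $(z_{i})$ and the maximum over $\pi$. The inner infimum is $-\infty$ unless
$\E[\pi_{i}(\xi)(\xi-X\beta_{i})]=0$ for all $i$. In that case, the vector $\beta$ equal to
$\beta_{i}$ with conditional probability $\pi_{i}(\xi)$ satisfies $\E[\xi|\beta]=X\beta$, and the
value is $\E N(\beta)\leq M$.

Take finite sets $A'_{m}$ increasing to a dense subset of $A$. Passing to even parts, we get even
convex functions $\varphi_{m}$ such that $\varphi_{m}(X\beta)\geq N(\beta)$ on $A'_{m}$ and
$\E\varphi_{m}(\xi)\leq M+1/m$. They are nonnegative, since $\varphi_{m}\geq\varphi_{m}(0)\geq0$.
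They are locally uniformly bounded, since the value of a convex function at a point is at most its
average over the unit ball centered there. A subsequence converges locally uniformly, and Fatou's
lemma concludes the proof.
\end{proof}

\subsection{Priors that stay in one orthant}

\begin{lm}\label{lem:tensor}
Let $w$ be a finitely valued random vector in $[0,\infty)^{4p}$ and $d\geq1$ an integer. Put
$q=2d\Lambda$ and
$$
b=\sup_{\|y\|_{2}\leq1}\|\ps{y}{w}\|_{L^{q}}+\frac1k\big\|\,\|w\|_{1}\big\|_{L^{q}}.
$$
Then $\|\E(\tilde Xw)^{\otimes d}\|_{2}\leq(2eb)^{d}$.
\end{lm}

\begin{proof}
For a multi-index $\alpha=(j_{1},\dots,j_{r})$, put $w_{\alpha}=w_{j_{1}}\cdots w_{j_{r}}$ and
$m_{\alpha}=\E w_{\alpha}$. Let $a_{r}$ be the number obtained from the array $(m_{\alpha})$ by
applying $\nu$ in the index $j_{r}$, then in $j_{r-1}$, and so on, with $a_{0}=1$. This iterated
norm is monotone on nonnegative arrays. Using \eqref{eq:upper} $d$ times, we get
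$\|\E(\tilde Xw)^{\otimes d}\|_{2}\leq a_{d}$.

Let $\alpha$ have length $r-1<d$. Since $q\geq2d$, H\"older's inequality gives
$\|w_{\alpha}\|_{L^{2}}\leq b^{r-1}$. Since $w_{\alpha}\geq0$, we have
$\|w_{\alpha}\|_{L^{1}}=m_{\alpha}$; this is where positivity is used. Let $q'$ be the conjugate
exponent of $q$. By H\"older's inequality and interpolation between $L^{1}$ and $L^{2}$,
$$
\nu\big(\E[w_{\alpha}w]\big)\leq b\,\|w_{\alpha}\|_{L^{q'}}
\leq b\,m_{\alpha}^{1-2/q}\,(b^{r-1})^{2/q}
\leq eb\,\max\big(m_{\alpha},\,e^{-q/2}b^{r-1}\big).
$$
We now apply the iterated norm in $\alpha$. The constant array $1$ has norm at most
$(8p)^{d}=e^{q/2}$. Hence $a_{r}\leq eb\,(a_{r-1}+b^{r-1})$, and $a_{r}\leq(2eb)^{r}$ by induction.
\end{proof}

We call \emph{$v$-carrier} a finitely valued, $v$-sub-Gaussian random vector whose values all lie
in the same closed orthant. For a solid set $A$, let $A_{v}$ be the set of the means of the
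$v$-carriers with values in $A$. Then
\begin{equation}\label{eq:hull}
A\subset A_{v},\qquad A_{v}\text{ is solid},\qquad (A_{v})_{t}\subset A_{v+t}.
\end{equation}
Indeed, the product of a $v$-carrier by a fixed vector of $[-1,1]^{p}$ is a $v$-carrier. For the
last inclusion, draw a $t$-carrier $\mu\in A_{v}$, and then a $v$-carrier in $A$ with mean $\mu$.
A carrier lies in every closed orthant that contains its mean, so the result stays in one orthant,
and fact (b) applies.

Until the end of Section~\ref{sec:chain}, we fix a solid set $\Theta\subset\Sigma_{k}$, a number
$\rho>\Risk(\Theta)$ and an estimator $\delta$ whose risk over $\Theta$ is at most $\rho$. We put
$$
T=\Theta-\Theta=\Theta+\Theta,\qquad S=T+T.
$$
If $|\theta|\leq\sum_{i}|\beta^{i}|$ with $\beta^{i}\in\Theta$, then $\theta$ is the sum of the
vectors $\theta^{i}=\theta\,|\beta^{i}|/\sum_{l}|\beta^{l}|$, which belong to $\Theta$. Thus $T$
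and $S$ are solid. For each $\theta\in S$ we fix such a decomposition
$\theta=\theta^{1}+\dots+\theta^{4}$. Its terms have the signs of $\theta$ and satisfy
$|\theta^{i}|\leq|\theta|$.

For $\lambda\geq1$ we introduce an auxiliary observation and an estimator,
$$
Z=(Z^{i})_{i\leq4}=(X\theta^{i}+\lambda\xi^{i})_{i\leq4},\qquad
\delta_{\lambda}(Z)=\lambda\sum_{i=1}^{4}\delta(Z^{i}/\lambda),
$$
where the $\xi^{i}$ are fresh independent copies of $\xi$. Since $\theta^{i}/\lambda\in\Theta$,
\begin{equation}\label{eq:est}
\big(\E\,N(\delta_{\lambda}(Z)-\theta)^{2}\big)^{1/2}\leq4\lambda\rho
\qquad\text{for all }\theta\in S.
\end{equation}
We denote by $P_{0}$ the law of $Z$ when $\theta=0$.

\begin{lm}\label{lem:mix}
There is a universal constant $C_{0}\geq1$ such that the following holds for $v\geq1$ and
$\lambda^{2}\geq C_{0}v\Lambda$.
\begin{enumerate}
\item[(i)] If $\theta\in S$ is a $v$-carrier with mean $\mu$, the marginal law $P$ of $Z$ satisfies
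$$1+\chi^{2}(P\|P_{0})\leq2\exp\big(C_{0}\|\mu\|_{2}^{2}/\lambda^{2}\big).$$
\item[(ii)] For every $\mu\in S_{v}$, $N(\mu)\leq C\rho\,(\lambda+\|\mu\|_{2})$.
\item[(iii)] Let $V$ be a label and suppose that, given $V$, the vector $\theta\in S$ is a
$v$-carrier with mean $\mu=\E[\theta|V]$. Let $\omega$ be any label that determines $(\theta,V)$.
One can generate from $\theta$, with fresh randomness, a label $V'$ such that
$$
I(\omega;V')\leq1+C_{0}\lambda^{-2}\,\E\|\mu\|_{2}^{2}\qquad\text{and}\qquad
\E N\big(\E[\theta|V']\big)\geq\E N(\mu)-8\lambda\rho.
$$
\end{enumerate}
\end{lm}

\begin{proof}
(i) Changing the signs of some columns of $X$, we may assume $\theta\geq0$. We apply
Lemma~\ref{lem:tensor} to $w=(\theta^{1},\dots,\theta^{4})$. For a unit vector
$y=(y^{1},\dots,y^{4})$, we have $|\ps{y}{w}|\leq\ps{\sum_{i}|y^{i}|}{\theta}$, and the $L^{q}$
norm of this variable is at most $C(\|\mu\|_{2}+\sqrt{vq})$. Since $\|\theta\|_{0}\leq4k$,
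$$
\|w\|_{1}=\|\theta\|_{1}=\max_{|E|\leq4k}\ \sum_{j\in E}\theta_{j}.
$$
There are at most $e^{4k\Lambda}$ sets $E$. By fact (c), the $L^{q}$ norm of $\|w\|_{1}$ is at most
$C\sqrt{k}\,(\|\mu\|_{2}+\sqrt{v(q+k\Lambda)})$. With $q=2d\Lambda$, this gives
$b^{2}\leq C(\|\mu\|_{2}^{2}+vd\Lambda)$. If $w'$ is an independent copy of $w$, then
\begin{align*}
1+\chi^{2}(P\|P_{0})&=\E\exp\frac{\ps{\tilde Xw}{\tilde Xw'}}{\lambda^{2}}
=\sum_{d\geq0}\frac{\|\E(\tilde Xw)^{\otimes d}\|_{2}^{2}}{d!\,\lambda^{2d}}\\
&\leq\sum_{d\geq0}\frac{1}{d!}\Big(\frac{C\|\mu\|_{2}^{2}}{\lambda^{2}}\Big)^{d}
+\sum_{d\geq1}\frac{d^{d}}{d!}\Big(\frac{Cv\Lambda}{\lambda^{2}}\Big)^{d}.
\end{align*}
As $d^{d}\leq e^{d}d!$, the last sum is at most $1$ when $C_{0}$ is large enough.

(ii) Suppose first that $\|\mu\|_{2}\leq\lambda$, and let $\theta\in S$ be a $v$-carrier with mean
$\mu$. We use \eqref{eq:est} at $\theta$, the Cauchy--Schwarz inequality, and \eqref{eq:est} at $0$:
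$$
N(\mu)\leq\E N(\theta)\leq4\lambda\rho+\E_{P}N(\delta_{\lambda}(Z))
\leq4\lambda\rho\Big(1+\sqrt{1+\chi^{2}(P\|P_{0})}\Big)\leq C\lambda\rho.
$$
If $\|\mu\|_{2}>\lambda$, we apply this to $\lambda\mu/\|\mu\|_{2}\in S_{v}$.

(iii) Generate $Z$ from $\theta$, and draw $V'$ from the conditional law of $V$ given $Z$. The pairs
$(Z,V')$ and $(Z,V)$ have the same law. By the data processing inequality,
$$
I(\omega;V')\leq I(Z;V')=I(Z;V)\leq\E\,\KL(P_{Z|V}\|P_{0}).
$$
The first claim follows from (i) and $\KL\leq\log(1+\chi^{2})$. For the second, choose $\tau(V)$
such that $|\ps{\tau(V)}{\cdot}|\leq N$ and $\ps{\tau(V)}{\mu}=N(\mu)$. By \eqref{eq:est},
\begin{align*}
\E N(\mu)=\E\ps{\tau(V)}{\theta}&\leq\E\ps{\tau(V)}{\delta_{\lambda}(Z)}+4\lambda\rho\\
&=\E\ps{\tau(V')}{\delta_{\lambda}(Z)}+4\lambda\rho
\leq\E\ps{\tau(V')}{\theta}+8\lambda\rho.
\end{align*}
Finally, $\E\ps{\tau(V')}{\theta}\leq\E N(\E[\theta|V'])$.
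\end{proof}

\subsection{The lower bound}\label{sec:chain}

Conditioning on $V'$ may destroy the sub-Gaussian property. The next lemma restores it.

\begin{lm}\label{lem:split}
Let $w$ be a finitely valued random vector, $V$ a label and $t>0$. One can generate from $(w,V)$,
with fresh randomness, a label $U$ that determines $V$, such that $w$ is $t$-sub-Gaussian given $U$
and
$$
2t\,I(w;U\,|\,V)\leq\E\big\|\E[w|U]-\E[w|V]\big\|_{2}^{2}.
$$
\end{lm}

\begin{proof}
We work given a value of $V$. Let $P$ be the law of $w$, and put
$$
G(Q,P)=\|\E_{Q}w-\E_{P}w\|_{2}^{2}-2t\,\KL(Q\|P).
$$
Among all finite mixtures $P=\sum_{u}\pi_{u}Q_{u}$, choose one that maximizes
$\sum_{u}\pi_{u}G(Q_{u},P)$. It exists by compactness and Carath\'eodory's theorem, since
$G(\cdot,P)$ is continuous on the simplex of laws $Q\ll P$. Let $U$ consist of $V$ and the index
$u$. The trivial mixture has value $0$, which gives the stated inequality.

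Suppose that a component $Q$, of weight $\pi>0$, is not $t$-sub-Gaussian. By fact (a),
$G(Q',Q)>0$ for some $Q'\ll Q$. For small $\eta>0$, split $Q=\eta Q'+(1-\eta)Q''$. By the
decomposition of the variance and the chain rule for $\KL$, the objective increases by
$$
\pi\big(\eta\,G(Q',Q)+(1-\eta)\,G(Q'',Q)\big).
$$
Since $G(Q'',Q)=O(\eta^{2})$, this contradicts maximality.
\end{proof}

In the next two proofs, $J=\lceil2\Lambda\rceil$, so that $2^{J}\geq p$. We first show that a
carrier is close to its mean for the loss $N$.

\begin{lm}\label{lem:conc}
If $v\geq1$ and $w\in T$ is a $v$-carrier, then $\E N(w-\E w)\leq C\Lambda^{3/2}\sqrt{v}\,\rho$.
\end{lm}

\begin{proof}
Let $w'$ be an independent copy of $w$. The vector $u=|w|+|w'|$ lies in $S$ and is
$2v$-sub-Gaussian, because the signs of $w$ are fixed. Put $\lambda^{2}=C_{1}v\Lambda$ for a large
universal constant $C_{1}\geq4C_{0}$. For $0\leq j\leq J$, we construct a random vector
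$\theta_{j}$ and a label $V_{j}$ such that
\begin{itemize}
\item $|\theta_{j}|\leq u$, so that $\theta_{j}\in S$;
\item given $V_{j}$, the vector $\theta_{j}$ is a $4v$-carrier;
\item $\theta_{j}$ is centered and $s_{j}$-sub-Gaussian, where $s_{j}=4v(j+1)$.
\end{itemize}
We write $\mu_{j}=\E[\theta_{j}|V_{j}]$ and $e_{j}=\E\|\mu_{j}\|_{2}^{2}$. We start from
$\theta_{0}=w-w'$ and $V_{0}=(w,w')$, so that $\mu_{0}=w-w'$ and $e_{0}\leq2vp$.

Given $(\theta_{j},V_{j})$, let $V'$ be the label of Lemma~\ref{lem:mix}(iii). It satisfies
$$
I\big((\theta_{j},u);V'\big)\leq i_{j}:=1+C_{0}e_{j}/\lambda^{2}.
$$
Let $U$ be given by Lemma~\ref{lem:split} applied to $(u,V')$ with $t=4v$. By \eqref{eq:info},
$$
8v\,I(u;U|V')\leq\E\|\E[u|U]-\E u\|_{2}^{2}\leq4v\,I(u;U)=4v\big(I(u;V')+I(u;U|V')\big).
$$
Thus $I(u;U|V')\leq i_{j}$. As $U$ is generated from $(u,V')$, it follows that
$I((\theta_{j},u);U)\leq2i_{j}$. We put
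$$
V_{j+1}=U,\qquad\theta_{j+1}=\frac{\E[\theta_{j}|U]}{\E[u|U]}\;u.
$$
The ratio lies in $[-1,1]^{p}$ and is a function of $U$. This gives the first two properties, and
$\mu_{j+1}=\E[\theta_{j}|U]$. The third property follows from fact (b).

By \eqref{eq:info}, and since $s_{j}\leq Cv\Lambda$, we have for $C_{1}$ large enough
$$
e_{j+1}\leq4s_{j}i_{j}\leq e_{j}/2+\lambda^{2}.
$$
Therefore $e_{J}\leq2v+2\lambda^{2}\leq4\lambda^{2}$. As $\mu_{J}\in S_{4v}$,
Lemma~\ref{lem:mix}(ii) gives $\E N(\mu_{J})\leq C\lambda\rho$. On the other hand, $U$ determines
$V'$, so Jensen's inequality and Lemma~\ref{lem:mix}(iii) give
$$
\E N(\mu_{j+1})\geq\E N(\E[\theta_{j}|V'])\geq\E N(\mu_{j})-8\lambda\rho.
$$
We conclude that $\E N(w-\E w)\leq\E N(\mu_{0})\leq CJ\lambda\rho$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\beta$ be a finitely valued random vector in $T_{2}$ such that, for every label $U$,
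\begin{equation}\label{eq:P}
\E\|\E[\beta|U]\|_{2}^{2}\leq\min\big(I(\beta;U),\,p\big)+\Lambda.
\end{equation}
Then $\E N(\beta)\leq C\Lambda^{3}\,\Risk(\Theta)$.
\end{prop}

\begin{proof}
Put $v_{j}=2+2j$ and $\lambda^{2}=4C_{0}v_{J}\Lambda$, so that $\lambda\leq C\Lambda$. We construct
a Markov chain of labels $V_{0}=\beta,V_{1},\dots,V_{J}$ such that $\mu_{j}=\E[\beta|V_{j}]$ takes
its values in $T_{v_{j}}$. We write $e_{j}=\E\|\mu_{j}\|_{2}^{2}$.\\

\noindent{\bf Step 1: construction.} Given $V_{j}$, draw with fresh randomness a $v_{j}$-carrier
$\theta\in T$ with mean $\mu_{j}$. Let $V'$ be the label of Lemma~\ref{lem:mix}(iii) for
$(\theta,V_{j})$. Let $V_{j+1}$ be given by Lemma~\ref{lem:split} applied to $(|\mu_{j}|,V')$ with
$t=2$. By the Markov property, $\mu_{j+1}=\E[\mu_{j}|V_{j+1}]$, and so
$$
|\mu_{j+1}|\leq\E\big[\,|\mu_{j}|\,\big|\,V_{j+1}\big].
$$
Given $V_{j+1}$, the vector $|\mu_{j}|$ is a $2$-carrier with values in $T_{v_{j}}$. By
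\eqref{eq:hull}, $\mu_{j+1}\in T_{v_{j+1}}$.\\

\noindent{\bf Step 2: the Euclidean norm decreases.} We have
$$
I(\beta;V_{j+1})\leq I(V_{j};V_{j+1})=I(V_{j};V')+I\big(|\mu_{j}|;V_{j+1}\,\big|\,V'\big)
\leq1+\frac{e_{j}}{4}+\frac{e_{j}}{4}.
$$
By \eqref{eq:P}, $e_{0}\leq p+\Lambda$ and $e_{j+1}\leq e_{j}/2+1+\Lambda$. Hence
$e_{J}\leq C\Lambda$, and Lemma~\ref{lem:mix}(ii) gives $\E N(\mu_{J})\leq C\Lambda\rho$.\\

\noindent{\bf Step 3: the loss decreases slowly.} Lemma~\ref{lem:conc}, applied given $V_{j}$,
shows that $\E N(\theta-\mu_{j})\leq C\Lambda^{2}\rho$. By Jensen's inequality and
Lemma~\ref{lem:mix}(iii),
\begin{align*}
\E N(\mu_{j+1})\geq\E N\big(\E[\mu_{j}|V']\big)
&\geq\E N\big(\E[\theta|V']\big)-\E N(\theta-\mu_{j})\\
&\geq\E N(\mu_{j})-C\Lambda^{2}\rho.
\end{align*}
Summing over $j$ gives $\E N(\beta)\leq C\Lambda^{3}\rho$. We let $\rho$ decrease to
$\Risk(\Theta)$.
\end{proof}

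\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Step 1: the upper bound on $\W$.} Let $\beta$ be finitely valued with
$\E[\xi|\beta]=X\beta$. Then $X\beta$ is centered and $1$-sub-Gaussian. It lies in a space of
dimension at most $p$, so $\E\|X\beta\|_{2}^{2}\leq p$. By \eqref{eq:lower} and \eqref{eq:info},
for every label $U$,
\begin{equation}\label{eq:transfer}
\E\|\E[\beta|U]\|_{2}^{2}\leq4\kappa^{2}\min\big(I(\beta;U),p\big)
+8\kappa^{2}k^{-2}\,\E\|\beta\|_{1}^{2}.
\end{equation}
Suppose now that $\beta\in T=\Theta-\Theta$. Since $\|\beta\|_{0}\leq2k\leq k^{2}$, we have
$\|\beta\|_{1}^{2}\leq2k\kappa^{2}\|X\beta\|_{2}^{2}$. Let $\Pi_{E}$ be the orthogonal projection on
the span of the columns of $X$ indexed by $E$. By Jensen's inequality, Gaussian concentration and
fact (c),
$$
\E\|X\beta\|_{2}^{2}=\E\max_{|E|\leq2k}\|\Pi_{E}X\beta\|_{2}^{2}
\leq\E\max_{|E|\leq2k}\|\Pi_{E}\,\xi\|_{2}^{2}\leq Ck\Lambda.
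$$
The last term of \eqref{eq:transfer} is thus at most $C\kappa^{4}\Lambda$. Consequently,
$\beta/(C\kappa^{2})$ satisfies \eqref{eq:P} and lies in $T\subset T_{2}$.
Proposition~\ref{prop:lower} gives $\E N(\beta)\leq C\kappa^{2}\Lambda^{3}\Risk(\Theta)$. By
Lemma~\ref{lem:dual}, some $\varphi$ admissible for $\W(T)$ satisfies
\begin{equation}\label{eq:phi}
\E\varphi(\xi)\leq C\kappa^{2}\Lambda^{3}\,\Risk(\Theta).
\end{equation}

\noindent{\bf Step 2: the lower bound on $\W$.} Let $\varphi$ be any function admissible for
$\W(T)$, and let $H$ be given by Lemma~\ref{lem:contrasts}. Choose $\hat\beta$ measurably in a
countable dense subset of $\Theta$, so that it minimizes $\|Y-X\beta\|_{H}$ over $\Theta$ up to
$1$. For $\beta^{*}\in\Theta$ we have $\|X(\hat\beta-\beta^{*})\|_{H}\leq2\|\xi\|_{H}+1$. Since
$\E\|\xi\|_{H}^{2}\leq C$, we obtain $\Risk(\Theta)\leq C\,\E\varphi(\xi)$.\\

\noindent{\bf Step 3: the confidence region.} Let $H$ be given by Lemma~\ref{lem:contrasts} for the
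function in \eqref{eq:phi}. We have $\log(2j^{2}/\varepsilon)\leq C\log(2/\varepsilon)\log(j+1)$.
So, if $\hat\beta$ and $\beta^{*}$ both lie in $\Theta\cap\DC_{H}(\varepsilon)$, then
$\|X(\hat\beta-\beta^{*})\|_{H}\leq C\sqrt{\log(2/\varepsilon)}$. Lemmas~\ref{lem:contrasts}
and~\ref{lem:cover} conclude the proof. \qed

\subsection{Proof of Theorem~\ref{thm:l1}}

If $r=0$, then $\hat\beta=0$ as soon as $\beta^{*}$ is feasible. We may therefore assume
$1\leq r\leq\min(k,p)$. Put $B_{r}=\{\beta:\|\beta\|_{1}\leq r\}$.\\

\noindent{\bf Step 1: $B_{r}\subset(\Sigma_{r})_{2}$.} By solidity it is enough to treat
$\beta\in B_{r}$ with $\beta\geq0$. Place disjoint intervals of lengths $\beta_{1},\dots,\beta_{p}$
in $[0,r]$. Draw independently one uniform point in each of the $r$ cells $[i-1,i]$, and let
$\theta_{j}$ be the number of points in the $j$-th interval. Then $\theta\in\Sigma_{r}$,
$\theta\geq0$ and $\E\theta=\beta$.

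For $y\in\R^{p}$, the variable $\ps{y}{\theta}$ is a sum of independent contributions, one per
cell. A contribution is either constant or bounded in absolute value by the largest $|y_{j}|$ such
that the $j$-th interval has an endpoint inside the cell. Each $j$ occurs for at most two cells. By
Hoeffding's lemma, $\theta$ is $2$-sub-Gaussian.\\

\noindent{\bf Step 2: the contrasts.} Let $\beta\in B_{r}$ be finitely valued with
$\E[\xi|\beta]=X\beta$. By \eqref{eq:transfer} and Step 1, Proposition~\ref{prop:lower} applies to
$\beta/(C\kappa^{2})$ with $\Theta=\Sigma_{r}$. Lemmas~\ref{lem:dual} and~\ref{lem:contrasts} then
give a system $H_{r}$ such that
\begin{equation}\label{eq:ball}
N(\beta)\leq C\kappa^{2}\Lambda^{3}\,\Risk(\Sigma_{r})\qquad\text{if }\|\beta\|_{1}\leq r
\text{ and }\|X\beta\|_{H_{r}}\leq1.
\end{equation}
We interlace the systems $H_{r}$ into one system $H$, in which the $j$-th element of $H_{r}$ has
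index at most $pj$.\\

\noindent{\bf Step 3: the error.} The columns of $X$ have norm at most $1$, so $\beta^{*}$ is
feasible with probability at least $1-2\varepsilon$. On this event, put $u=\hat\beta-\beta^{*}$.
Then $\|Xu\|_{H_{r}}\leq C\sqrt{\log(2p/\varepsilon)}$ and $\|X'Xu\|_{\infty}\leq2s$. As in
\cite{CT,BRT}, the inequality $\|\hat\beta\|_{1}\leq\|\beta^{*}\|_{1}$ gives
$\|u\|_{1}\leq2\sqrt{r}\,\|u\|_{2}$. Since $4\kappa\sqrt{r}/k\leq1/2$, Inequality \eqref{eq:lower}
gives $\|u\|_{2}\leq2\kappa\|Xu\|_{2}$. Hence
$$
\|u\|_{1}^{2}\leq16\kappa^{2}r\,\|Xu\|_{2}^{2}\leq32\kappa^{2}rs\,\|u\|_{1}.
$$
We conclude by applying \eqref{eq:ball} to $u/(C\kappa^{2}\sqrt{\log(2p/\varepsilon)})$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent{\bf Step 1: construction.} Put $m=q^{2a-3}=k^{2-3/a}$, $r=\lceil\sqrt{q}\,\rceil$ and
$\tau=\sqrt{r}/q$. A vector $\beta$ consists of blocks $\beta_{b}\in\R^{m}$ indexed by the points
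$b$ of the plane $\mathbb{F}_{q}^{2}$, so that $p=q^{2}m\leq k^{2}$. Let $\mathbf{1}$ be the vector
of ones in $\R^{m}$ and $\Pi$ the orthogonal projection on $\mathbf{1}^{\perp}$. The design acts on
each block as $\Pi+\tau(I_{m}-\Pi)$, and has norm at most $1$. If $\|u\|_{0}\leq m/2$, the
Cauchy--Schwarz inequality gives $\|\Pi u_{b}\|_{2}^{2}\geq\|u_{b}\|_{2}^{2}/2$ for every $b$. This
proves the bounds on $X$.

Let $\mathcal{G}$ be the set of the graphs of the $q^{r}$ polynomials over $\mathbb{F}_{q}$ of
degree less than $r$. Each graph has $q$ points, and two distinct graphs share fewer than $r$
points. Let $\Theta$ be the set of the vectors $\beta\in[-1,1]^{p}$ that vanish outside the blocks
of some $G\in\mathcal{G}$ and have at most $k/q$ nonzero coordinates in each block. Note that
$k/q\leq m/2$. Finally, put
$$
f_{G}(\beta)=\sum_{b\in G}\ps{\mathbf{1}}{\beta_{b}},\qquad
N(\beta)=\max_{G\in\mathcal{G}}|f_{G}(\beta)|.
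$$

\noindent{\bf Step 2: $\Risk(\Theta)\leq Ckq^{-1/4}$.} Let $\beta^{*}\in\Theta$ be supported on the
blocks of $G^{*}$. Let $\hat G$ maximize $Q_{G}=\sum_{b\in G}\|\Pi Y_{b}\|_{2}^{2}$. The variables
$\ps{\mathbf{1}}{\xi_{b}}$ are independent of $\hat G$, so
$$
f_{\hat G}(Y)/\tau=f_{\hat G}(\beta^{*})+\zeta,\qquad\zeta\sim\mathcal{N}(0,k^{2}/r).
$$
Let $\hat\beta$ be constant on the blocks of $\hat G$ and zero elsewhere, with
$f_{\hat G}(\hat\beta)=f_{\hat G}(Y)/\tau$. For $G\neq\hat G$ we have
$|f_{G}(\hat\beta)|\leq(k+|\zeta|)\,r/q$, and for $G\neq G^{*}$ we have
$|f_{G}(\beta^{*})|\leq kr/q$. Therefore
$$
N(\hat\beta-\beta^{*})\leq|\zeta|+2kr/q+|f_{G^{*}}(\beta^{*})|\,\mathbb{I}(\hat G\neq G^{*}).
$$
Put $E_{G}=\sum_{b\in G}\|\Pi\beta_{b}^{*}\|_{2}^{2}$ and $\Delta=\max_{G}|Q_{G}-\E Q_{G}|$. Note
that $\E Q_{G}=q(m-1)+E_{G}$. If $\hat G\neq G^{*}$, then
$$
f_{G^{*}}(\beta^{*})^{2}\leq2kE_{G^{*}}\leq2k\,(E_{\hat G}+2\Delta)\leq2k\,(kr/q+2\Delta).
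$$
Since $E_{G}\leq k\leq qm$, Bernstein's inequality for noncentral $\chi^{2}$ variables gives
$\E\Delta\leq C\sqrt{qm\,r\log q}\leq Ck/\sqrt{q}$. Altogether,
$\E N(\hat\beta-\beta^{*})^{2}\leq Ck^{2}/\sqrt{q}$.\\

\noindent{\bf Step 3: a sub-Gaussian prior with loss $k$.} Draw a uniform sign $\eta$ and a uniform
graph $G$. Cut each block of $G$ into $k/q$ equal cells, and choose independently one uniform
coordinate in each cell. Let $\beta$ equal $\eta$ at the chosen coordinates and $0$ elsewhere. Then
$\beta\in\Theta$ and $N(\beta)=k$. Given $(\eta,G)$, the vector $X\beta$ is $1$-sub-Gaussian by
Hoeffding's lemma. Its conditional mean is
$$
M=\eta\,\sqrt{r/q}\,\sum_{b\in G}u_{b},
$$
where $u_{b}$ is the unit vector equal to $\mathbf{1}/\sqrt{m}$ on block $b$.

Let $y\in\R^{q^{2}}$ be a unit vector and $A=\sum_{b\in G}y_{b}$. The values of a uniform
polynomial of degree less than $r$ are uniform and $r$-wise independent. For even $d\leq r$, the
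$d$-th moment of $A$ is thus the same as with independent values. In that case $|\E A|\leq1$ and
$A$ is $1$-sub-Gaussian, so $\|A\|_{L^{d}}\leq C\sqrt{d}$. For $d>r$, we have
$\sqrt{r/q}\,|A|\leq\sqrt{r}\leq\sqrt{d}$. Hence the symmetric vector $M$ is $C$-sub-Gaussian. By
fact (b), $X\beta$ is centered and $C$-sub-Gaussian.\\

\noindent{\bf Step 4: conclusion.} For every $H$ we have $\E\|X\beta\|_{H}\leq C$. So some
$\beta\in\Theta$ satisfies $N(\beta)=k$ and $\|X\beta\|_{H}\leq C$. By Lemma~\ref{lem:contrasts},
$\W(\Theta-\Theta)\geq ck$. Together with Step 2 and $q^{1/4}=k^{1/(4a)}$, this proves the first
claim.

For the second, take $\beta^{*}=c\beta$ with $c$ so small that $\|X\beta^{*}\|_{H}\leq1/20$. With
$t_{j}=\sqrt{2\log(2j^{2}/\varepsilon)}$, we get $|\ps{h_{j}}{X\beta^{*}}|\leq t_{j}/20$ for all
$j$. For $\varepsilon\leq1/4$,
$$
\mathbb{P}\big(0\notin\DC_{H}(\varepsilon)\big)\leq\sum_{j\geq1}e^{-(0.95\,t_{j})^{2}/2}
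\leq\sum_{j\geq1}(8j^{2})^{-0.9}<\frac12.
$$
\qed

\end{document}
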